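# MEMORISATION AND PREDICTIVITY: COVARIANCE JITTER MAKES A WIDE NETWORK A GENERATIVE CLASSIFIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coreset Covariance Jitter (CCJ) trains a network on a small set of images, adding fresh Gaussian noise at every step. We determine which classifier this produces. For a wide fully connected network in the kernel regime, trained with cross-entropy in high dimension, the test logits approach an explicit Gaussian discriminant built from the class means of the coreset and the covariance of the noise. This holds at every fixed noise level, for every selection rule and for every balanced labelling, and it persists beyond all polynomial training times. The cause is memorisation: the nonlinear part of the network equalises the losses of the stored images, which forces the linear part to become generative. Consequently, jitter with the within-class covariance removes the preference for high-variance features exactly. For Gaussian classes with a Gaussian prior on their means, an explicit jitter makes the trained network Bayes-optimal among all learners.

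## 1 INTRODUCTION

A network trained on few images per class (IPC) favours features in the high-variance directions of its inputs. Anonymous (2027) measures this preference by a threshold $t_\star$, the factor by which a low-variance feature must be more predictive before the network follows it. That paper proposes CCJ, which perturbs each stored image with noise shaped like the within-class covariance, and reports gains across many selectors. Its theory concerns training without jitter, so it leaves open what a jittered network learns.

There are two natural guesses. Input noise might act as a ridge penalty, weakening the preference by an amount that depends on the noise level and the architecture. Alternatively, the network might learn the Bayes rule of the noisy distribution. For data covariance $\Sigma$ and noise covariance $\Gamma$, that rule weights features by $(\Sigma+\Gamma)^{-1}$.

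We prove that, after long training, neither guess is right. The network weights features by $\Gamma^{-1}$. It treats the noise as if it were the only variation within a class, however weak that noise is, and it retains nothing of the coreset on test inputs except the class means.

**Contributions.**

1. We identify the classifier learned under Gaussian jitter and multiclass cross-entropy (Theorem 1). The result covers the full nonlinear tangent kernel, non-Gaussian data and all selectors at once. It has a version for stochastic gradient descent.
2. We compute the resulting threshold $t_\star$ (Proposition 1). Covariance jitter gives $t_\star=1$, whereas isotropic jitter leaves a preference that additional images do not reduce.
3. We find the jitter that makes the network Bayes-optimal (Proposition 2). We also show that the conclusion fails without jitter and under squared loss (Propositions 3 and 4).

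## 2 RELATED WORK

Input noise is classically analysed as a penalty (Bishop, 1995) or by integrating it out of the loss (van der Maaten et al., 2013). Lin et al. (2024) and Morisset et al. (2026) study the test error of augmented regression with linear and random features.

The closest results obtain a generative classifier as the noise becomes overwhelming. Wager et al. (2016) prove this for logistic regression. Tahmassebpur et al. (2026) derive a nearest-class-mean rule for networks under heavy input corruption. Our result holds at every fixed noise level and has a different cause, since the loss tends to zero and the nonlinear part of the network drives the effect. Beck et al. (2026) obtain Fisher's discriminant in linear models from an explicit logit penalty. Li et al. (2025) show that classifiers designed to be generative resist shortcuts of the kind studied by Hermann et al. (2024).

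Our proof builds on two known ideas. The first is to compare the parameters with a path that grows logarithmically in one direction and has a finite offset (Soudry et al., 2018; Ji & Telgarsky, 2019). For separable linear problems, the growing direction determines the predictions. Here it is invisible at test time and the offset determines them. The second is that a high-dimensional kernel splits into a linear part and a memorising part (El Karoui, 2010; Bartlett et al., 2021). We need this split for entire clouds of jittered copies, with control of exponential moments. Urfin et al. (2026) study kernels on noised copies in diffusion models.

## 3 THEORY

We establish two claims.

**Claim 1 (Jitter Makes the Student Generative)** *A wide network trained with cross-entropy on a jittered coreset becomes a Gaussian discriminant whose covariance is that of the jitter.*

**Claim 2 (The Jitter Sets the Preference)** *After long training, the threshold $t_\star$ depends only on the shape of the jitter relative to the data covariance. It does not depend on the noise level, the IPC, the depth or the activation.*

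The proofs are in Appendices B and C.

### 3.1 Setting

Fix the number of classes $C\ge2$ and a constant $\Lambda\geq 2$, and let the input dimension $D$ grow. Call a random input *regular* if $x=v+\Sigma^{1/2}\zeta$, where $\zeta$ has independent centred entries of variance one and sub-Gaussian norm at most $\Lambda$, and $v$ is independent of $\zeta$ with $|v|\le\Lambda$. A mixture of Gaussian classes with bounded means and common covariance $\Sigma$ is regular.

The *pool* consists of $M$ independent copies of a regular input. A *coreset* is any subset of $N=Cn$ pool inputs, with any labelling that gives $n$ images to each class. Write $\hat x=x/|x|$.

**Assumption 1 (High-dimensional kernel regime)** *(a) The matrices $\Sigma$ and $\Gamma$ are deterministic, with eigenvalues in $[1/\Lambda,\Lambda]$. (b) $D/\Lambda\le N\le M\le\Lambda D$. (c) The tangent kernel is*

$$\Theta(x,x')=h(\langle\hat x,\hat x'\rangle),\qquad h(t)=\sum_{k\ge0}a_kt^k, \tag{1}$$

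*where $h$ is fixed, $a_k\ge0$, $h(1)<\infty$, $a_0,a_1>0$, and $a_k>0$ for some $k\ge2$.*

Appendix A discusses this assumption. The student is the linearised network $f_\theta(x)_c=\langle\theta_c,\phi(x)\rangle$, with features $\phi(x)=(\sqrt{a_k}\,\hat x^{\otimes k})_{k\ge0}$. It is trained on the cross-entropy $\ell(f,y)=\log\sum_ce^{f_c}-f_y$, without regularisation:

$$\mathcal L(\theta)=\frac1N\sum_{i=1}^N E_{\varepsilon\sim\mathcal N(0,\Gamma)}\,\ell\big(f_\theta(x_i+\varepsilon),y_i\big),\qquad \dot\theta_\tau=-\nabla\mathcal L(\theta_\tau),\qquad\theta_0=0. \tag{2}$$

Covariance jitter is the case $\Gamma=s^2\Sigma$, for any fixed $s>0$.

### 3.2 Memorisation and the Generative Classifier

We first explain the mechanism informally for two classes $y_i=\pm1$. Jittered copies of one image are strongly correlated with each other and nearly orthogonal to all other inputs. The nonlinear part of the network can therefore add a private margin $b_i$ to all copies of image $i$. If $w$ is the linear part, the loss of that image is roughly

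$$\exp\big(-b_i-y_i\langle w,x_i\rangle+\tfrac12w^\top\Gamma w\big).$$

Each $b_i$ grows at a rate proportional to its own loss, so the losses equalise. The gradient in $w$ is then proportional to $\Gamma w-\frac1N\sum_iy_ix_i$. It vanishes at the linear discriminant with covariance $\Gamma$.

To state the general limit, let $\hat\mu_c$ be the class means of the coreset and $\bar\mu$ their average. Put $\tilde\mu_c=(\hat\mu_c+\bar\mu)/2$, and define

$$F^\star(x)_c=-\tfrac12(x-\tilde\mu_c)^\top\Gamma^{-1}(x-\tilde\mu_c)-(\text{the average of this over }c). \tag{3}$$

These are the centred logits of the Gaussian classes $\mathcal N(\tilde\mu_c,\Gamma)$. They are affine, $F^\star(x)=\beta^\star+W^\star x$, and row $c$ of $W^\star$ is $\frac12\Gamma^{-1}(\hat\mu_c-\bar\mu)$.

The student sees only the direction of its input. We therefore rescale test inputs to the radius of the training inputs, by $\pi(x)=R\hat x$ with $R^2=\operatorname{tr}(\Sigma+\Gamma)$. The distance from the limit is

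$$\operatorname{Err}(\theta)=\sup_{x\text{ regular}}E_x\big|f_\theta(x)-F^\star(\pi(x))\big|^2. \tag{4}$$

### 3.3 The Classifier Learned during Training

**Theorem 1 (jitter yields the generative classifier)** *Under Assumption 1, let $T=\exp(D^{1/200})$. There is a constant $A=A(C,\Lambda,h)$ such that, with probability $1-o(1)$ over the pool, the following hold for all coresets simultaneously.*

*(a) For every $\tau\in[D^3,T]$,*

$$\operatorname{Err}(\theta_\tau)\le A/\log\tau.$$

*(b) From time $N$ onwards,*

$$\int_N^T\min\{1,\operatorname{Err}(\theta_\tau)\}\,\frac{d\tau}{\tau}\le A.$$

*(c) Run stochastic gradient descent from zero with step size $\gamma\le1/(8h(1))$, drawing one uniform coreset image and a fresh jitter at each step. Its iterates satisfy*

$$\sum_{N\le\gamma k\le T}\frac1k\,E\min\{1,\operatorname{Err}(\theta_k)\}\le A.$$

Parts (b) and (c) show that the limit is reached well before time $D^3$. For $\epsilon<1$, the total logarithmic time spent with error above $\epsilon$ is at most $A/\epsilon$, whatever the dimension.

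**Proof of Claim 1.** By part (a), the error tends to zero uniformly on $[D^3,T]$. □

The theorem also says what a coreset must preserve for this student. Two coresets with the same class means give the same limiting classifier, regardless of their difficulty, diversity or coverage.

### 3.4 Preference in the Planted Task

We use the planted task of Anonymous (2027), with centred backgrounds $x_0\sim\mathcal N(0,\Sigma)$. Let $(\lambda_j,u_j)$ be the eigenpairs of $\Sigma$, and let $hi$ and $lo$ be disjoint sets of $K$ high-variance and low-variance eigendirections. Each class has independent uniform unit vectors $\nu^c_{hi},\nu^c_{lo}$ in the two subspaces. Its mean is $d_c^{hi}+d_c^{lo}$, where

$$d^{hi}_c=l\,\Sigma^{1/2}\nu^c_{hi},\qquad d_c^{lo}=tl\,\Sigma^{1/2}\nu^c_{lo}.$$

Let $m_{ab}(\tau)$ be the logit of class $a$ minus that of class $b\ne a$ on the conflict input $x_0+d_a^{hi}+d_b^{lo}$, averaged over $x_0$. A *random coreset* consists of $n$ independent samples from each class.

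**Proposition 1 (preference under jitter)** *Under Assumption 1, fix $l,t>0$, let $K\to\infty$, and train on a random coreset. Uniformly over $\tau\in[D^3,T]$,*

$$m_{ab}(\tau)=\frac{l^2R}{2\sqrt{\operatorname{tr}\Sigma}}\big(L_{hi}-t^2L_{lo}\big)+o_P(1),\qquad L_q=\frac1K\sum_{j\in q}\lambda_j\,u_j^\top\Gamma^{-1}u_j. \tag{5}$$

**Proof of Claim 2.** The limiting margin changes sign at $t_\star^2=L_{hi}/L_{lo}$. This ratio involves neither $n$ nor $h$, and it is unchanged when $\Gamma$ is rescaled. □

Three forms of jitter give three different thresholds. In the last one, the weights $w_j$ increase with $\lambda_j$.

| jitter | $\Gamma$ | $t_\star^2$ |
|---|---|---|
| covariance | $s^2\Sigma$ | $1$ |
| isotropic | $s^2I$ | $\sum_{hi}\lambda_j\big/\sum_{lo}\lambda_j>1$ |
| soft knee | $s^2\sum_jw_j^2\lambda_ju_ju_j^\top$ | $\sum_{hi}w_j^{-2}\big/\sum_{lo}w_j^{-2}<1$ |

The experiments of Anonymous (2027) lie outside our assumptions, but they agree qualitatively. Isotropic noise lowers accuracy there (Table 22). The soft knee takes $t_\star$ below one at high IPC, further than the change in predictivity explains (Appendix D.2).

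## 4 CHOOSING THE JITTER

Theorem 1 reduces the design of the jitter to the design of a discriminant. Suppose that the classes are $\mathcal N(\mu_c,\Sigma)$, with independent means $\mu_c\sim\mathcal N(0,S/D)$, where $S$ has eigenvalues in $[1/\Lambda,\Lambda]$. For independent standard normals $Z_c$, define

$$\mathsf{Acc}(m)=P\Big(m+Z_1>\max_{2\le c\le C}Z_c\Big),\qquad
\mathsf{snr}(\Gamma)=\frac{\operatorname{tr}(\Gamma^{-1}S)/D}{\sqrt{\operatorname{tr}\big(\Gamma^{-1}\Sigma\Gamma^{-1}(S/D+\Sigma/n)\big)}}. \tag{6}$$

**Proposition 2 (the Bayes-optimal jitter)** *Under Assumption 1, the student trained on a random coreset has test accuracy $\mathsf{Acc}(\mathsf{snr}(\Gamma))+o_P(1)$, uniformly over $\tau\in[D^3,T]$. The maximisers of $\mathsf{snr}$ are the positive multiples of*

$$\Gamma_\star=\Sigma+\frac Dn\,\Sigma S^{-1}\Sigma. \tag{7}$$

*With such a jitter, no learner given the same coreset has expected accuracy higher by more than $o(1)$, even if it knows $\Sigma$ and $S$.*

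If all whitened directions are equally predictive on average, then $S\propto\Sigma$ and plain covariance jitter is optimal. Otherwise, the second term adds noise along directions that carry little class information. This correction matters most at low IPC.

## 5 REMOVING THE JITTER OR THE CROSS-ENTROPY

### 5.1 Training without Jitter

Take two equally likely classes $\mathcal N(\pm\mu,\Sigma)$. Let half the eigenvalues of $\Sigma$ equal $1$ and half equal $\lambda<1$. Let $\mu$ lie in the low-variance half, with $|\Sigma^{-1/2}\mu|=\rho$.

**Proposition 3 (selection cannot replace jitter)** *Under Assumption 1, let $M\le D/4$. With probability $1-o(1)$, every classifier $\operatorname{sign}\big(\beta+\sum_{i\le M}\alpha_i\Theta(x_i,\cdot)\big)$ has accuracy at most*

$$\tfrac12+\lambda\rho\sqrt{1+\rho^2}+o(1).$$

*With covariance jitter, the student trained on a random coreset has accuracy $\Phi\big(\rho^2/\sqrt{\rho^2+D/N}\big)+o_P(1)$ for $\tau\in[D^3,T]$, where $\Phi$ is the standard normal distribution function.*

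The first bound covers gradient training without jitter for every selector, loss and stopping time. Fix any retained fraction $N/M$, take $\rho$ large, and then take $\lambda$ small. The jittered coreset gives nearly perfect accuracy, while the whole pool without jitter gives nearly chance.

### 5.2 Training under Squared Loss

**Proposition 4 (squared loss unlearns the features)** *Under Assumption 1, replace cross-entropy in Eq. 2 by squared loss against centred one-hot labels. With probability $1-o(1)$, for every coreset, every regular $x$ and every $N\le\tau\le D^{7/5}$,*

$$\sum_c\operatorname{Var}_xf_{\theta_\tau}(x)_c\le AN/\tau.$$

Under squared loss, memorisation replaces the linear part and the test logits become constant. Squared loss is therefore an unreliable proxy for cross-entropy when the inputs are jittered.

## 6 CONCLUSION AND LIMITATIONS

Under cross-entropy, Gaussian jitter specifies a generative model, and a wide network that memorises its coreset implements that model on new inputs. This determines the network's feature preference, its accuracy and the best choice of jitter.

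The results are asymptotic. They concern the kernel regime of fully connected networks with well-conditioned covariances, and do not cover feature learning, convolution or power-law spectra. The constant $A$ grows as the noise weakens or $N/D$ falls, so a practical run may stop before the limit is reached. We have not optimised the exponents, and we make no claim after time $T$. We also do not address how $t_\star$ varies with IPC in the absence of jitter.

## A VALIDITY OF THE ASSUMPTIONS

Assumption 1(a) allows any fixed condition number and any fixed noise level. The matrices need not commute. We idealise CCJ by omitting pixel clipping and by treating $\Gamma$ as given.

Assumption 1(b) allows $N/D$ and $N/M$ to be arbitrarily small constants.

Assumption 1(c) describes infinitely wide fully connected networks on normalised inputs (Jacot et al., 2018). It holds for ReLU networks with any number of hidden layers. Their kernels are sums, products and compositions of arc-cosine kernels (Bietti & Bach, 2021), and have nonnegative coefficients with $a_0,a_1,a_2>0$. We do not require $h$ to be differentiable at $1$. Nor do we require weak features or a kernel that is diagonal in the whitened basis.

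## B PROOF OF THEOREM 1

### B.1 Notation and concentration

Throughout, $D$ is large, $\delta=1/200$ and $\eta=D^{-1/25}$. Constants in $\lesssim$, in $O(\cdot)$ and written $A$ depend only on $C,\Lambda,h$. An event is *overwhelming* if it fails with probability $\lesssim\exp(-D^{2\delta}/A)$. A variable of $L^2$ norm at most $T^2D^A$ contributes $O(D^{-10})$ outside such an event, and we omit these contributions.

We use Gaussian concentration, the Gaussian Poincaré inequality, and two facts from Vershynin (2018). First, an $M\times D$ matrix with independent centred sub-Gaussian entries has norm $O(\sqrt M+\sqrt D)$ with probability $1-o(1)$. Second, the Hanson–Wright inequality states that

$$P\big(|\zeta^\top Q\zeta-\operatorname{tr}Q|>u\big)\le2\exp\big(-\min\{u^2/\|Q\|_F^2,\,u/\|Q\|\}/A\big).$$

In particular, a regular input, jittered or not, has $|x|^2\gtrsim D$ except with probability $\lesssim e^{-D/A}$. Hence $E\langle\hat x,w\rangle^{2k}\lesssim D^{-k}$ for unit vectors $w$ and $k\le4$.

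Put $h_k(t)=\sum_{j\ge k}a_jt^j$, $r=\operatorname{tr}\Sigma/R^2$ and $\kappa=h_2(r)$. Then $r$, $1-r$ and $\kappa$ are bounded below, and $|h_k(t)|\le h(1)|t|^k$. Let $\psi$ be the part of $\phi$ of degree at least two, and write $g(x)=\langle g,\psi(x)\rangle$. Let $X_i=x_i+\varepsilon$, with primes denoting independent jitters. Define

$$\Psi_i=E_\varepsilon\psi(X_i),\qquad G_{ij}=\langle\Psi_i,\Psi_j\rangle.$$

With probability $1-o(1)$, the pool satisfies $\|\sum_ix_ix_i^\top\|\lesssim D$ and, for all $i,j$,

$$\langle x_i,x_j\rangle=\mathbf 1\{i=j\}\operatorname{tr}\Sigma+O(D^{1/2+\delta}),\qquad x_i^\top\Sigma x_i=\operatorname{tr}\Sigma^2+O(D^{1/2+\delta}).$$

Given such a pool, each of the following holds with overwhelming probability over the jitter:

$$\begin{gathered}|X_i|=R+O(D^\delta),\qquad \langle\hat X_i,\hat X_j'\rangle=r\mathbf 1\{i=j\}+O(D^{-1/2+\delta}),\\ \hat X_i^\top\Sigma\hat X_i=\operatorname{tr}(\Sigma^2+\Sigma\Gamma)/R^2+O(D^{-1/2+\delta}).\end{gathered} \tag{8}$$

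The weaker bounds $|X_i|\ge R/2$ and $|\langle\hat X_i,\hat X'_i\rangle|\le(1+r)/2$ fail with probability $\lesssim e^{-D/A}$. It follows that $\Pi=\sum_iE\hat X_i\hat X_i^\top$ has norm $O(1)$.

The map $x\mapsto\hat x$ is $4/R$-Lipschitz on $\{|x|\ge R/2\}$. When applying Gaussian concentration to a function of $\hat x$, we extend it from this set, keeping its Lipschitz constant and supremum.

### B.2 The nonlinear part of the network

**Lemma 1 (nearly constant on fresh inputs)** *Let $\chi=\sqrt{a_2}\,\Sigma/\operatorname{tr}\Sigma$, viewed as a feature of degree two. For regular $x$ and every $g$,*

$$E\big(g(x)-\langle g,\chi\rangle\big)^2\lesssim D^{-3/2}\|g\|^2.$$

*The same holds for $x+\varepsilon$, with $\Sigma+\Gamma$ in place of $\Sigma$.*

*Proof.* Let $Q$ be the degree-two component of $g$. It contributes $\sqrt{a_2}\,x^\top Q'x/|x|^2$, where $Q'=Q-I\operatorname{tr}(Q\Sigma)/\operatorname{tr}\Sigma$. We have $\operatorname{tr}(Q'\Sigma)=0$ and $\|Q'\|_F\lesssim\|Q\|_F$. Thus $E(x^\top Q'x)^2\lesssim\|Q\|_F^2$, and this contribution has second moment $\lesssim D^{-2}\|g\|^2$.

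The second-moment operator of the remaining features has squared Hilbert–Schmidt norm $Eh_3(\langle\hat x,\hat x'\rangle)^2\lesssim D^{-3}$, where $x'$ is an independent copy. The jittered case is identical. □

**Lemma 2 (one private offset per stored image)** *With probability $1-o(1)$, the pool has the following properties.*

*(a) $\|G-\kappa I-b_0\mathbf 1\mathbf 1^\top\|\le D^{-1/5}$ for some $0\le b_0\lesssim1/D$.*

*(b) For every $g$, $\sum_i\operatorname{Var}g(X_i)\le D^{-2/5}\|g\|^2$.*

*(c) For each $i$ and each $g=\sum_j\alpha_j\Psi_j$, with overwhelming probability $|g(X_i)-Eg(X_i)|\le D^{-2/5}\|\alpha\|_\infty$.*

*(d) For each fixed $A_0$, uniformly over $i$ and over $f=\langle\vartheta,\phi(\cdot)\rangle$ with $\|\vartheta\|\le A_0\sqrt D$,*

$$E\exp|f(X_i)-Ef(X_i)|\le D^{o(1)}.$$

*Proof.* (a) By Eq. 8, $G_{ii}=\kappa+O(D^{-1/2+\delta})$. For the other entries we average over the pool. The $\Psi_i$ are i.i.d. Let $\bar\Psi$ be their mean and $V$ their covariance, and put $Y_i=\Psi_i-\bar\Psi$ and $b_0=\|\bar\Psi\|^2$.

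Both $b_0$ and $\langle Y_1,Y_2\rangle$ are signed sums of at most four conditional expectations of $h_2(\langle\hat X_1,\hat X_2'\rangle)$. Both are therefore $O(1/D)$ in $L^4$, which also gives $\operatorname{tr}V^2\lesssim D^{-2}$. Lemma 1 gives $\|V\|\lesssim D^{-3/2}$, so $\operatorname{tr}V^4\lesssim D^{-5}$.

For $i\ne j$, we have $G_{ij}-b_0=Z_{ij}+Z'_{ij}$, where $Z_{ij}=\langle Y_i,Y_j\rangle$ and $Z'_{ij}=\langle Y_i+Y_j,\bar\Psi\rangle$. Give both matrices zero diagonal. Separating the closed walks with four distinct indices from the rest,

$$E\operatorname{tr}Z^4\le M^4\operatorname{tr}V^4+2M^3E\langle Y_1,Y_2\rangle^4\lesssim D^{-1}.$$

Also $E\|Z'\|_F^2\lesssim M^2\|V\|b_0\lesssim D^{-1/2}$. Markov's inequality proves (a).

(b) For symmetric $Q$, the gradient of $\hat x^\top Q\hat x$ has norm at most $2|Q\hat x|/|x|$. The Poincaré inequality bounds the sum of its variances by a constant times

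$$\operatorname{tr}(Q^2\Pi)/D+Me^{-D/A}\|Q\|_F^2\lesssim\|Q\|_F^2/D.$$

Here the region $|X_i|<R/2$ is handled by Cauchy–Schwarz and $E|X_i|^{-4}\lesssim1$.

For the features $\psi_{\ge3}$ of higher degree, take functions $\varphi_i$ with $E\varphi_i(X_i)=0$. Then

$$\Big\|\sum_iE\,\varphi_i(X_i)\psi_{\ge3}(X_i)\Big\|^2=\sum_{i,j}E\Big[\varphi_i(X_i)\varphi_j(X'_j)\big(h_3(\langle\hat X_i,\hat X'_j\rangle)-h_3(r)\mathbf 1\{i=j\}\big)\Big].$$

By Eq. 8, the last factor has $L^2$ norm $O(D^{-1/2+\delta})$ when $i=j$, and $O(D^{-3/2+3\delta})$ otherwise. The sum is thus $\lesssim D^{-1/2+3\delta}\sum_iE\varphi_i^2$. Duality proves (b).

(c) The degree-two part of $g$ is $a_2\hat x^\top Q\hat x$, where $Q=\sum_j\alpha_jE\hat X_j\hat X_j^\top$ has norm at most $\|\alpha\|_\infty\|\Pi\|$. By Gaussian concentration, it is within $O(D^{-1/2+\delta}\|\alpha\|_\infty)$ of its mean with overwhelming probability.

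The remaining part is $\sum_j\alpha_jE[h_3(\langle\hat X_i,\hat X_j'\rangle)\mid X_i]$. Apply Markov's inequality to the conditional failure probabilities in Eq. 8. With overwhelming probability, this part equals $\alpha_ih_3(r)+O(D^{-1/2+3\delta}\|\alpha\|_\infty)$. The same estimate follows for its mean.

(d) Choose $k_0\asymp\log D$ with $((1+r)/2)^{k_0}\le D^{-2}$, and split $f=f_\le+f_>$ at degree $k_0$. Since $1-t^k\le k(1-t)$ on $[-1,1]$, the squared Lipschitz constant of $f_\le$ on $\{|x|\ge R/2\}$ is $\lesssim A_0^2\sum_{k\le k_0}ka_k$. This is $o(\log D)$ because $\sum_k a_k<\infty$. Gaussian concentration and $|f_\le|\lesssim A_0\sqrt D$ give $Ee^{2|f_\le-Ef_\le|}\le D^{o(1)}$.

Let $p$ be the probability of the event $\mathcal A=\{f_>(X_i)>1\}$. Then

$$p^2\le\big(E\mathbf 1_{\mathcal A}f_>\big)^2\le\|\vartheta\|^2\big\|E\mathbf 1_{\mathcal A}\phi_{>k_0}(X_i)\big\|^2\lesssim A_0^2D\big(D^{-2}p^2+e^{-D/A}\big).$$

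So $p$ is exponentially small in $D$, and the same holds for $\{f_><-1\}$. As $|f_>|\lesssim A_0\sqrt D$, the moment $Ee^{2|f_>|}$ is bounded. Cauchy–Schwarz completes the proof. □

These properties pass to every subset of the pool. From now on, fix such a pool and an arbitrary coreset, and restrict $G$ to the coreset. Write $\mathbb E$ for the average over a uniform coreset index $i$ and its jitter.

### B.3 The reference path

Rescale the parameter norm by $\|z\|_*^2=C\kappa\|z\|^2/N$. All parameters below are *centred*, meaning that their class components sum to zero. Training preserves this property. Write

$$f_z(x)=\beta+W\pi(x)+g(x),\qquad\bar g_i=Eg(X_i),\qquad b_i=\beta+Wx_i+\bar g_i.$$

Since $\pi(X_i)-X_i=(R-|X_i|)\hat X_i$, Eq. 8 and $\|\Pi\|\lesssim1$ give $\mathbb E|W(\pi(X_i)-X_i)|^2\lesssim D^{-1+2\delta}\|W\|_F^2$. Together with Lemma 2(a,b), this yields

$$\|W\|_F^2+\mathbb E|Wx_i|^2+\mathbb E|\bar g_i|^2\lesssim\|z\|_*^2,\qquad\mathbb E|f_z(X_i)-b_i-W\varepsilon|^2\lesssim D^{-2/5}\|z\|_*^2. \tag{9}$$

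We measure the visible size of $z$ by $\mathcal V(z)=\|W\|_F+\mathbb E|b_i|$. By Eq. 9, $|\beta|\lesssim\mathcal V(z)+\|z\|_*$.

For $U\in\mathbb R^N$, let $\mathcal I(U)=\sum_j(G^{-1}U)_j\Psi_j$. This function has mean $U_i$ at $X_i$, and its norm is $O(|U|)$. By Lemma 2(a), $G^{-1}$ is within $O(D^{-1/5})$ of $(\kappa I+b_0\mathbf 1\mathbf 1^\top)^{-1}$. If $\|U\|_\infty\le1$, it follows that $\|G^{-1}U\|_\infty\lesssim D^{3/10}$. Lemma 2(c) then gives, with overwhelming probability,

$$\mathcal I(U)(X_i)=U_i+O(D^{-1/10}). \tag{10}$$

We apply $\mathcal I$ to vector-valued targets one class at a time. Let $\bar e_y=e_y-\mathbf 1/C$ be the centred one-hot label, and define two parameters:

- $\theta^{\rm mem}$ has no affine part, and its nonlinear part interpolates $U_i=\bar e_{y_i}$.
- $\theta^{\rm gen}$ has affine part $(\beta^\star,W^\star)$, and its nonlinear part interpolates $U_i=W^\star(\tilde\mu_{y_i}-E\pi(X_i))$.

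The bound on $\sum_ix_ix_i^\top$ gives $|\hat\mu_c|\lesssim1$. Hence $\beta^\star$, $W^\star$, $\|\theta^{\rm gen}\|_*$ and $\|\theta^{\rm mem}\|_*$ are all $O(1)$.

The reference path is $\bar\theta_\sigma=\theta^{\rm gen}+\sigma\theta^{\rm mem}$, for $0\le\sigma\le D^\delta$. By construction,

$$f_{\bar\theta_\sigma}(X_i)=F^\star(\tilde\mu_{y_i}+\varepsilon)+\sigma\bar e_{y_i}+\Delta,\qquad\Delta=\Delta^0+\sigma\Delta^1, \tag{11}$$

where $\Delta^0=f_{\theta^{\rm gen}}(X_i)-Ef_{\theta^{\rm gen}}(X_i)-W^\star\varepsilon$ and $\Delta^1=f_{\theta^{\rm mem}}(X_i)-\bar e_{y_i}$.

By Eq. 9, $\mathbb E|\Delta^0|^2\lesssim D^{-2/5}$. By Lemma 2(d), every fixed exponential moment of $|\Delta^0|$ is at most $D^{o(1)}$. By Eq. 10, $|\Delta^1|\lesssim D^{-1/10}$ on an overwhelming event $\Omega$.

### B.4 The reference path is nearly optimal

Define a convex objective and its Bregman divergence by

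$$J_\sigma(z)=e^\sigma\mathcal L(\bar\theta_\sigma+z)+\langle\theta^{\rm mem},z\rangle_*,\qquad B_\sigma(z)=J_\sigma(z)-J_\sigma(0)-J_\sigma'(0)z\ge0.$$

Put $\eta_\sigma=\eta+e^{-\sigma}$ and $\omega(u)=u^2/(1+u)$. On $[0,\infty)$, the function $\omega$ is increasing, convex and 1-Lipschitz, and $u\le1+\omega(u)$.

**Lemma 3 (stationarity and growth)** *There is a constant $\sigma_0\ge1$ such that, for $\sigma_0\le\sigma\le D^\delta$, we have $J_\sigma(0)=C-1+O(\eta_\sigma)$ and, for every centred $z$,*

$$|J_\sigma'(0)z|\le\tfrac14B_\sigma(z)+A\eta_\sigma(1+\|z\|_*),\qquad\omega(\mathcal V(z))\lesssim B_\sigma(z)+\eta(1+\|z\|_*). \tag{12}$$

*Proof.* **The residuals.** Let $f$ be the logits in Eq. 11, with softmax $p$, and put $a=y_i$. For $c\ne a$, let $\xi_c(\varepsilon)$ be the density of $\mathcal N(\tilde\mu_c-\tilde\mu_a,\Gamma)$ relative to $\mathcal N(0,\Gamma)$. Its fixed moments are bounded, and

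$$E\xi_c=1,\qquad E[\xi_c\,\varepsilon]=(\hat\mu_c-\hat\mu_a)/2.$$

By Eqs. 3 and 11, $q_c:=e^{f_c-f_a}=e^{-\sigma}\xi_ce^{\Delta_c-\Delta_a}$. Cauchy–Schwarz gives

$$\mathbb E\mathbf 1_\Omega|e^\sigma q_c-\xi_c|^2\le4\big(\mathbb E\mathbf 1_\Omega|\Delta|^2\big)^{1/2}\big(\mathbb E\mathbf 1_\Omega\,\xi_c^4|\Delta|^2e^{8|\Delta|}\big)^{1/2}\le D^{-1/10+\delta+o(1)}\le\eta^2.$$

Now $p_c=q_c/(1+\sum q)$ and $\ell=\log(1+\sum q)$ are Lipschitz functions of $q\ge0$. They differ from $q_c$ and $\sum q$ by $O(|q|^2)$. Comparing their values at $q$ and at $e^{-\sigma}\xi$ gives

$$\|e^\sigma p_c-\xi_c\|_{L^2}+\Big\|e^\sigma\ell-\sum_{c\ne a}\xi_c\Big\|_{L^2}\lesssim\eta_\sigma. \tag{13}$$

This proves the estimate of $J_\sigma(0)$.

**The derivative.** We have

$$e^\sigma\mathcal L'(\bar\theta_\sigma)z=\mathbb E\sum_{c\ne y_i}e^\sigma p_c\,\langle e_c-e_{y_i},f_z(X_i)\rangle.$$

Replace $e^\sigma p_c$ by $\xi_c$, and $f_z(X_i)$ by $b_i+W\varepsilon$. By Eqs. 9 and 13, the error is $O(\eta_\sigma(|\beta|+\|z\|_*))$. What remains is

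$$\frac1C\sum_{a\ne c}\Big\langle e_c-e_a,\ \beta+W\frac{\hat\mu_a+\hat\mu_c}2\Big\rangle-C\,\mathbb E\langle\bar e_{y_i},\bar g_i\rangle.$$

The first sum is over ordered pairs. Its summand is antisymmetric in $(a,c)$, so it vanishes.

Because the labels are balanced, each class coordinate of $(\bar e_{y_i})_i$ is orthogonal to $\mathbf 1$. The approximation of $G^{-1}$ therefore gives

$$\langle\theta^{\rm mem},z\rangle_*=C\,\mathbb E\langle\bar e_{y_i},\bar g_i\rangle+O(D^{-1/5}\|z\|_*).$$

The two main terms cancel, and we obtain

$$|J'_\sigma(0)z|\lesssim\eta_\sigma\big(\mathcal V(z)+\|z\|_*\big). \tag{14}$$

**The growth.** For centred $d\in\mathbb R^C$, the Hessian of $\ell$ in direction $d$ is $\operatorname{Var}_p(d)\ge|d|^2\min_cp_c$. A logit shift of norm at most one changes each $p_c$ by a factor of at most $e^2$. The Bregman divergence of $\ell$ in direction $d$ is therefore $\gtrsim\omega(|d|)\min_cp_c$, first for $|d|\le1$ and then for all $d$ by convexity.

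Choose a constant $A_1$ such that $\mathcal A=\{|W^\star\varepsilon|\le A_1\}$ has probability at least $23/24$. On $\mathcal A\cap\{|\Delta|\le1\}$, Eq. 11 gives $\min_cp_c\gtrsim e^{-\sigma}$. The event $\{|\Delta|>1\}$ has probability $O(D^{-2/5})$ under $\mathbb E$. With $Y=b_i+W\varepsilon$, Eq. 9 now gives

$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\omega(|Y|)\big]\lesssim B_\sigma(z)+D^{-1/5}\big(|\beta|+\|z\|_*\big).$$

Given $i$, the vector $Y$ is Gaussian, so $E|Y|^4\le3(E|Y|^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/12$,

$$|Y|^2\ge\tfrac12E|Y|^2\gtrsim\big(|b_i|+\|W\|_F\big)^2.$$

At least half of this probability lies in $\mathcal A$. Jensen's inequality over $i$ then gives

$$\omega(\mathcal V(z))\lesssim B_\sigma(z)+D^{-1/5}\big(\mathcal V(z)+\|z\|_*\big).$$

Using $\mathcal V\le1+\omega(\mathcal V)$ proves the second bound in Eq. 12. Substituting it into Eq. 14 and taking $\sigma_0$ large proves the first. □

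### B.5 From the coreset to test inputs

**Lemma 4 (test error)** *There are feature vectors $\vartheta_1,\vartheta_2$ of norm $O(1)$ such that $|\langle\vartheta_k,\phi(X_i)\rangle|\lesssim D^{-11/10}$ with overwhelming probability for every $i$. For every $\theta=\bar\theta_\sigma+z$, they satisfy*

$$\sqrt{\operatorname{Err}(\theta)}\lesssim\mathcal V(z)+D^{-1/5}(1+\|\theta\|_*)+|\langle\theta,\vartheta_1\rangle|+|\langle\theta,\vartheta_2\rangle|,$$

*where $\langle\theta,\vartheta\rangle=(\langle\theta_c,\vartheta\rangle)_c$.*

*Proof.* Using the constant feature and $\psi$, let $\vartheta_1$ and $\vartheta_2$ represent the functions

$$\langle\chi,\psi(x)\rangle-\frac{a_2\operatorname{tr}(\Sigma^2+\Sigma\Gamma)}{R^2\operatorname{tr}\Sigma}\qquad\text{and}\qquad\frac{\mathcal I(\mathbf 1)(x)-1}N.$$

They are small at $X_i$ by Eqs. 8 and 10. Both constant terms are $O(1/D)$, and the intercept of $\theta$ is $O(\sqrt D\|\theta\|_*)$. Writing $g_\theta$ for the nonlinear part of $\theta$, we obtain

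$$\langle\theta,\vartheta_1\rangle=\langle g_\theta,\chi\rangle+O(D^{-1/2}\|\theta\|_*),\qquad\langle\theta,\vartheta_2\rangle=\frac{\mathbb Eg_\theta(X_i)}{\kappa+b_0N}+O(D^{-1/5}\|\theta\|_*). \tag{15}$$

Let $\beta,W,g$ be the components of $z$. Then

$$f_\theta(x)-F^\star(\pi(x))=\beta+W\pi(x)+g_\theta(x).$$

The middle term has $L^2$ norm $O(\|W\|_F)$. The last term is controlled by Lemma 1 and the first identity in Eq. 15.

Finally, $\beta=\mathbb Eb_i-W\bar\mu-\mathbb E\bar g_i$. The nonlinear part of $\theta^{\rm mem}$ has mean zero under $\mathbb E$, and that of $\theta^{\rm gen}$ has mean $\mathbb EW^\star(X_i-\pi(X_i))=O(D^{-1/5})$. Hence $\mathbb E\bar g_i=\mathbb Eg_\theta(X_i)+O(D^{-1/5})$, which the second identity controls. □

### B.6 The dynamics

The loss is convex with Lipschitz gradient, so the flow exists and decreases it. Integrating $\frac d{d\tau}\frac12\|\theta_\tau-u\|^2\le\mathcal L(u)-\mathcal L(\theta_\tau)$ gives, for every $u$,

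$$\tfrac12\|\theta_\tau-u\|^2+\tau\mathcal L(\theta_\tau)\le\tfrac12\|u\|^2+\tau\mathcal L(u). \tag{16}$$

**Part (b).** Set $\sigma=\log(C\kappa\tau/N)$ and $z_\sigma=\theta_\tau-\bar\theta_\sigma$. In the rescaled norm, $dz_\sigma/d\sigma=-\nabla J_\sigma(z_\sigma)$. Eq. 16 with $u=0$ gives $\|z_{\sigma_0}\|_*\lesssim1$. By convexity and Lemma 3,

$$\frac d{d\sigma}\frac12\|z_\sigma\|_*^2\le J_\sigma(0)-J_\sigma(z_\sigma)\le-\frac34B_\sigma(z_\sigma)+A\eta_\sigma(1+\|z_\sigma\|_*).$$

The integral of $\eta_\sigma$ over $[\sigma_0,D^\delta]$ is bounded. On this interval, Grönwall's inequality and Lemma 3 therefore give

$$\sup_\sigma\|z_\sigma\|_*\lesssim1,\qquad\int B_\sigma(z_\sigma)\,d\sigma\lesssim1,\qquad\int\omega(\mathcal V(z_\sigma))\,d\sigma\lesssim1. \tag{17}$$

Lemma 3 also gives $e^\sigma\mathcal L(\theta_\tau)\lesssim1+B_\sigma(z_\sigma)+\|z_\sigma\|_*$. Consequently $\int_0^T\mathcal L(\theta_\tau)\,d\tau\lesssim ND^\delta$. The softmax $p$ of the student satisfies $|p-e_y|\le2\ell$, so

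$$|\langle\theta_\tau,\vartheta_k\rangle|\le\int_0^T\mathbb E\big[\,|p-e_{y_i}|\,|\langle\vartheta_k,\phi(X_i)\rangle|\,\big]d\tau\lesssim D^{-11/10}ND^\delta\lesssim\eta. \tag{18}$$

As $\|\theta_\tau\|_*\lesssim D^\delta$, Lemma 4 gives

$$\sqrt{\operatorname{Err}(\theta_\tau)}\lesssim\mathcal V(z_\sigma)+\eta. \tag{19}$$

Part (b) follows from Eqs. 17 and 19. The times $\tau\ge N$ with $\sigma<\sigma_0$ contribute $O(1)$.

**Part (a).** Let $\tau\in[D^3,T]$. We show that $J$ is almost decreasing along the flow for $\sigma'\in[3\sigma/4,\sigma]$. On this interval $e^{\sigma'}\gtrsim D^{3/2}$, and Eq. 16 with $u=\bar\theta_{\sigma'}$ gives $e^{\sigma'}\mathcal L\lesssim D^{2\delta}$. The mean loss $\bar\ell_i$ of each image therefore satisfies $\bar\ell_i\le N\mathcal L\le1$.

Let $f$ be the current logits at $X_i$. By Jensen's inequality,

$$\ell(f,y_i)\le\sum_{c\ne y_i}e^{f_c-f_{y_i}}\le e^{2|f-Ef|}\big(e^{\ell(Ef,y_i)}-1\big)\le2\bar\ell_i\,e^{2|f-Ef|}.$$

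The fluctuation $f-Ef$ is that of the parameter $\theta^{\rm gen}+z_{\sigma'}$, whose norm is $O(\sqrt D)$, plus $\sigma'\Delta^1$. Lemma 2(d) thus gives $\mathbb E\ell^2\le D^{o(1)}\,\mathbb E\bar\ell_i^2\le D^{o(1)}N\mathcal L^2$.

Along the flow, $\frac d{d\sigma'}J_{\sigma'}(z_{\sigma'})=-\|\nabla J_{\sigma'}\|_*^2+\partial_{\sigma'}J_{\sigma'}$. Using $\langle p-e_y,\bar e_y\rangle=e^{-\ell}-1$,

$$\partial_{\sigma'}J_{\sigma'}=e^{\sigma'}\mathbb E\big[\ell+e^{-\ell}-1+\langle p-e_{y_i},\Delta^1\rangle\big]\lesssim e^{\sigma'}\mathbb E\ell^2+D^{-1/10}e^{\sigma'}\mathcal L\lesssim D^{-1/10+2\delta}.$$

So $J$ increases by at most $\eta$ on any subinterval. By Eq. 17, some $\sigma'$ in the interval has $B_{\sigma'}(z_{\sigma'})\lesssim1/\sigma$. Applying Lemma 3 at $\sigma'$ and at $\sigma$,

$$\tfrac34B_\sigma(z_\sigma)\le J_\sigma(z_\sigma)-(C-1)+O(\eta)\le\tfrac54B_{\sigma'}(z_{\sigma'})+O(\eta)\lesssim1/\sigma.$$

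Hence $\mathcal V(z_\sigma)^2\lesssim1/\sigma$. Since $\sigma\ge\frac12\log\tau$, Eq. 19 proves part (a).

**Part (c).** Put $\sigma_k=\log(C\kappa\gamma k/N)$, $z_k=\theta_k-\bar\theta_{\sigma_k}$ and $B_k=B_{\sigma_k}(z_k)$. Let $\ell_k$ be the sampled loss. Convexity gives $\|\theta_{k+1}\|^2\le\|\theta_k\|^2-2\gamma\ell_k+A\gamma$. When $\sigma_k$ first reaches $\sigma_0$, we therefore have $\|z_k\|_*\lesssim1$ and $\gamma\sum_{j<k}\ell_j\lesssim N$.

For later steps,

$$z_{k+1}=z_k-\gamma\nabla\ell_k-\log(1+1/k)\,\theta^{\rm mem}.$$

The conditional mean of the increment is $-\nabla J_{\sigma_k}(z_k)/k+O(k^{-2})$.

Cross-entropy is convex and 1-smooth in the logits, so the squared difference of two gradients is at most twice the Bregman divergence. Comparing with the reference path and using Eq. 13,

$$2\gamma^2\,\mathbb E\|\nabla\ell_k\|_*^2=\frac{2\gamma h(1)}k\,e^{\sigma_k}\mathbb E|p-e_{y_i}|^2\le\frac{B_k+Ae^{-\sigma_k}}k.$$

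Lemma 3 now gives

$$E\big[\|z_{k+1}\|_*^2\mid\theta_k\big]\le\|z_k\|_*^2-\frac{B_k}{2k}+\frac{A\eta_{\sigma_k}}k\big(1+\|z_k\|_*^2\big).$$

The sum of $\eta_{\sigma_k}/k$ over these steps, up to $\gamma k\le T$, is bounded. Hence $\sup_kE\|z_k\|_*^2\lesssim1$ and $\sum_kEB_k/k\lesssim1$. As in part (b), it follows that $\sum_kE\,\omega(\mathcal V(z_k))/k\lesssim1$ and $\gamma\sum_kE\ell_k\lesssim ND^\delta$. Eq. 18 then holds in expectation, with a sum in place of the integral. Lemma 4 gives

$$E\min\{1,\operatorname{Err}(\theta_k)\}\lesssim E\,\omega(\mathcal V(z_k))+\eta,$$

and summing with weights $1/k$ proves part (c). □

## C PROOFS OF THE PROPOSITIONS

A random coreset can be realised, with probability $1-o(1)$, as the first $n$ samples of each class in a pool of size $2N$. We condition on the class means and enlarge $\Lambda$ if necessary, so that Theorem 1 applies.

For regular $x$, we have $\langle w,\hat x\rangle\sqrt{\operatorname{tr}\Sigma}=\langle w,x\rangle+o(|w|)$ in $L^2$. In Propositions 1 and 2, concentration of quadratic forms shows that the matrix $(\hat\mu_c^\top\Gamma^{-1}\hat\mu_{c'})_{c,c'}$ is a multiple of the identity up to $o_P(1)$. Hence $\beta^\star=o_P(1)$. Up to a term common to all classes and an $L^2$ error $o_P(1)$, the trained logits are therefore

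$$\frac{R}{2\sqrt{\operatorname{tr}\Sigma}}\,\hat\mu_c^\top\Gamma^{-1}x. \tag{20}$$

### C.1 Proof of Proposition 1

The conflict input is regular, with mean $d_a^{hi}+d_b^{lo}$. The sampling error of $\hat\mu_c$ is $\mathcal N(0,\Sigma/n)$ and is independent of the planted vectors. It therefore contributes $o_P(1)$ to the mean of Eq. 20.

For independent uniform unit vectors $\nu,\nu'\in\mathbb R^K$ and a matrix $Q$ of bounded norm, both $\nu^\top Q\nu-\operatorname{tr}Q/K$ and $\nu^\top Q\nu'$ have second moment $O(1/K)$. Thus

$$(\hat\mu_a-\hat\mu_b)^\top\Gamma^{-1}(d_a^{hi}+d_b^{lo})=l^2L_{hi}-t^2l^2L_{lo}+o_P(1),$$

which gives Eq. 5. □

### C.2 Proof of Proposition 2

Put $H=S/D+\Sigma/n$. The $\hat\mu_c$ are independent $\mathcal N(0,H)$ vectors. Up to $o_P(1)$,

$$\hat\mu_c^\top\Gamma^{-1}\mu_a=\mathbf 1\{a=c\}\frac{\operatorname{tr}(\Gamma^{-1}S)}D,\qquad\hat\mu_c^\top\Gamma^{-1}\Sigma\Gamma^{-1}\hat\mu_a=\mathbf 1\{a=c\}\operatorname{tr}(\Gamma^{-1}\Sigma\Gamma^{-1}H).$$

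On a test input of a given class, the scores in Eq. 20 are therefore asymptotically independent Gaussians with a common variance bounded below. The correct score is shifted by $\mathsf{snr}(\Gamma)$ standard deviations. An $L^2$ error $o(1)$ changes the predicted class with probability $o(1)$, which proves the accuracy formula.

The numerator of $\mathsf{snr}$ is the Frobenius inner product of $\Sigma^{1/2}\Gamma^{-1}H^{1/2}$ and $\Sigma^{-1/2}(S/D)H^{-1/2}$. The denominator is the norm of the first matrix. By Cauchy–Schwarz, the ratio is maximal exactly when

$$\Gamma^{-1}\propto\Sigma^{-1}(S/D)H^{-1}=\Gamma_\star^{-1}.$$

Given the coreset, a test input of class $c$ has law $\mathcal N(\Sigma\Gamma_\star^{-1}\hat\mu_c,\Sigma+P)$, where the posterior covariance satisfies $0\preceq P\preceq S/D$. Since $\|P\|\to0$ and the intercepts concentrate at a common value, the Bayes logits are $\hat\mu_c^\top\Gamma_\star^{-1}x$, up to a common term and $o_P(1)$. The Bayes accuracy is thus $\mathsf{Acc}(\mathsf{snr}(\Gamma_\star))+o(1)$. □

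### C.3 Proof of Proposition 3

The case $\alpha=0$ is trivial. Let $\mathbf X$ have rows $x_i$, and put $\alpha_i'=a_1\alpha_i/|x_i|$ and $w=\mathbf X^\top\alpha'$. The score is a constant plus $\langle w,\hat x\rangle+g(x)$. Gershgorin's theorem gives

$$\|g\|^2=\sum_{i,j}\alpha_i\alpha_jh_2(\langle\hat x_i,\hat x_j\rangle)\lesssim D^{2\delta}|\alpha|^2.$$

By Lemma 1, the score multiplied by $\sqrt{\operatorname{tr}\Sigma}$ equals a constant plus $\langle w,x\rangle$, up to an $L^2$ error $o(|\alpha|)$, uniformly in $\alpha$.

The high-variance columns of $\mathbf X$ form an $M\times(D/2)$ standard Gaussian matrix. Its least singular value is at least $\sqrt{D/2}-\sqrt M-u$ with probability at least $1-e^{-u^2/2}$ (Davidson & Szarek, 2001). With probability $1-o(1)$, we therefore have

$$w^\top\Sigma w\ge D|\alpha'|^2/25\gtrsim|\alpha|^2.$$

So the $L^2$ error changes the accuracy by $o(1)$. By the law of large numbers,

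$$|\langle w,\mu\rangle|\le|\alpha'|\,|\mathbf X\mu|=(1+o_P(1))\,|\alpha'|\sqrt M\,\lambda\rho\sqrt{1+\rho^2}.$$

An affine rule has accuracy at most $\Phi(|\langle w,\mu\rangle|/\sqrt{w^\top\Sigma w})$. The first statement follows from $M\le D/4$ and $\Phi(u)\le\frac12+\frac25u$ for $u\ge0$.

With covariance jitter, the limiting score is proportional to $\langle w,\pi(x)-\bar\mu\rangle$, where $w=\Sigma^{-1}(\mu+e)$. Here $e$ and $\bar\mu$ are independent $\mathcal N(0,\Sigma/N)$ vectors. Up to $o_P(1)$, we have $\langle w,\bar\mu\rangle=0$, $\langle w,\mu\rangle=\rho^2$ and $w^\top\Sigma w=\rho^2+D/N$. This gives the second statement. □

### C.4 Proof of Proposition 4

Let $\mathcal L_{\rm sq}(\theta)=\frac12\mathbb E|f_\theta(X_i)-\bar e_{y_i}|^2$. Lemma 2(b) gives $\mathcal L_{\rm sq}(\theta^{\rm mem})\lesssim D^{-2/5}$. For $\tau\le D^{7/5}$, Eq. 16 applied to this loss with $u=\theta^{\rm mem}$ gives

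$$\|\theta_\tau\|_*\lesssim1,\qquad\mathcal L_{\rm sq}(\theta_\tau)\lesssim N/\tau.$$

Twice the loss is at least the average variance of the logits under jitter. By Eq. 9, the linear part of $\theta_\tau$ therefore satisfies $\|W\|_F^2\lesssim N/\tau+D^{-2/5}\lesssim N/\tau$. By Lemma 1, the nonlinear part has test variance $O(D^{-1/2})$, which is also $O(N/\tau)$. □
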